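\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Rsep}{R^{\mathrm{sep}}}
\newcommand{\Rker}{R^{\mathrm{ker}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\brk}{brk}

\title{Sums of Separable Kernels, Entangled Kernels,\\ and the Sample Complexity of Vector-Valued Learning}
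\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most multi-output kernel methods use a sum of separable kernels, also known as the linear model of coregionalization. This paper determines how many samples that restriction costs. We consider regression with $p$ outputs and standard Gaussian noise, with the target in the unit ball of an arbitrary matrix-valued kernel bounded by one. We show that the minimax risk for $n$ samples is attained, up to a universal constant, by ridge regression with a sum of separable kernels and $n\min\{p,n\ell\}$ samples, where $\ell=\lceil\log(2p)/\log(2n)\rceil$. We also construct kernels for which every sum of separable kernels, with any number of terms, needs order $n\min\{p,n\}$ samples. Thus, for $p$ polynomial in $n$, the worst-case cost is of order exactly $\min\{pn,n^2\}$: non-separable, or entangled, kernels can give a quadratic advantage and no more. Finally, for each kernel on a finite input space, we find the exact asymptotic cost. It equals the border rank of an associated tensor divided by the dimension of the RKHS.
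\end{abstract}

\section{Introduction}

This work concerns the statistical value of non-separable kernels in vector-valued learning. A matrix-valued kernel is \emph{separable} if it has the form $k(x,x')B$, with $k$ a scalar kernel and $B$ a positive semidefinite matrix. Sums of such kernels are the standard model in multi-task learning and multi-output Gaussian processes, see e.g.\ \citep{MP05,EMP05,BCW07,ARL12}. \citet{HK21} used the analogy with quantum entanglement to introduce \emph{entangled} kernels, which go beyond separability. \citet{KTHA25} argue that such kernels should be central to quantum kernel methods, and note that the effect of the additional freedom of operator-valued kernels is largely unexplored. A basic question has remained open: \emph{can an entangled kernel learn from fewer samples than every sum of separable kernels, and if so, by how much?} Here we use the word entangled for any kernel that is not a sum of separable ones.

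{\bf Our contributions}. We answer this question for kernel ridge regression with random design, $p$ outputs and isotropic noise.
\begin{enumerate}
\item \emph{Firstly}, we bound the advantage. For every bounded kernel and every input distribution, a sum of separable kernels with $n\min\{p,n\ell\}$ samples matches, up to a constant, the best possible estimator with $n$ samples. The factor $\ell=\lceil\log(2p)/\log(2n)\rceil$ is bounded whenever $p$ is polynomial in $n$.
\item \emph{Secondly}, we show that order $n\min\{p,n\}$ samples can be necessary. In particular, there are problems that an entangled kernel learns to constant accuracy from $O(p)$ samples, while every sum of separable kernels needs more than $p^2$.
\item \emph{Thirdly}, we identify the exact asymptotic advantage of each kernel on a finite input space, in terms of border rank. It is at most $p$, it is at most $3/2$ for translation-invariant kernels, and for learning a matrix product it is governed by the exponent of matrix multiplication.
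\end{enumerate}

{\bf Related work}. The closest work is \citep{HK21}, which gives an algorithm for learning entangled kernels and evaluates it empirically. We know of no earlier theorem that compares an entangled kernel with the \emph{best} sum of separable kernels, in either direction. The rates of \citet{CD07} hold for general operator-valued kernels and are expressed through the effective dimension. Example~\ref{ex:effdim} shows that such bounds cannot give our quadratic upper bound. Lower bounds based on dimension, as in \citep{KMS20}, apply to all kernels at once, and so do not distinguish the two classes. Our proofs use a decomposition of pure states due to \citet{VT99}, the leave-one-out approach to ridge regression of \citet{MR22}, and a determinantal identity from \citep{MDK20,DKM20}. Other borrowed techniques are credited where they appear.

{\bf Organization}. Section~\ref{sec:background} sets up the learning model. Section~\ref{sec:main} contains the upper and lower bounds, and Section~\ref{sec:border} the exact asymptotics. The proofs are collected in Appendix~\ref{sec:proofs}.

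\section{Background}\label{sec:background}

Let $(\X,\rho)$ be a probability space and $L^2=L^2(\rho;\R^p)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of an operator. The Hilbert--Schmidt norm, or Frobenius norm for matrices, is $\|\cdot\|_{\HS}$.

{\bf Matrix-valued kernels}. A kernel is a positive definite map $K:\X\times\X\to\R^{p\times p}$, with RKHS $(\Hc_K,\|\cdot\|_K)$, see \citep{MP05,CDTU10}. We assume that kernels are measurable and that their RKHSs have countable orthonormal bases. The same letter denotes a kernel and its integral operator on $L^2$. For a function $v$, the kernel $v(x)v(x')^T$ is written $v\otimes v$.

We call $K$ \emph{normalized} if $K(x,x)\preceq I$ for all $x$. Then every $f$ in the unit ball $B_K$ of $\Hc_K$ satisfies $|f(x)|\le1$, and the eigenvalues of $K$ satisfy $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. For $\lambda_j>0$ there are eigenfunctions $e_j$, orthonormal in $\Hc_K$ and orthogonal in $L^2$, with $\|e_j\|^2=\lambda_j$. We put $e_j=0$ if $\lambda_j=0$. Then $\sum_je_j(x)e_j(x)^T\preceq I$, and each $f\in B_K$ equals $\sum_j\theta_je_j$ in $L^2$ for some $|\theta|\le1$.

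{\bf Sums of separable kernels}. Let $\Sep$ be the set of kernels $\sum_{l=1}^Qk_l(x,x')B_l$, with any number $Q$ of terms. A \emph{product function} is a function $x\mapsto\varphi(x)u$ with $\varphi$ scalar and $u\in\R^p$. A \emph{product subspace} is a subspace of $L^2$ spanned by product functions. If $v$ is a product function, then $v\otimes v\in\Sep$. If $\X$ is finite, then $\Sep$ is exactly the convex cone generated by these kernels. This cone has a compact base, so it is closed and also contains continuous mixtures of separable kernels.

\subsection{The Learning Model}

Let $K$ be normalized. We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$, where $f\in B_K$ and all the $x_i\sim\rho$ and $\xi_i\sim\mathcal N(0,I_p)$ are independent. Ridge regression with a kernel $S$, which may differ from $K$, returns
\begin{equation}\label{eq:krr}
\hat f_S=\mathop{\rm argmin}_{g\in\Hc_S}\ \frac1n\sum_{i=1}^n|y_i-g(x_i)|^2+\|g\|_S^2 .
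\end{equation}
The regularization parameter is absorbed in the scale of $S$. We compare
\[
R_n^*=\inf_{\hat f}\sup_{f\in B_K}\E\|\hat f-f\|^2
\qquad\text{and}\qquad
\Rsep_n=\inf_{S\in\Sep}\ \sup_{f\in B_K}\E\|\hat f_S-f\|^2 ,
\]
where the first infimum is over all estimators. We define $\Rker_n$ like $\Rsep_n$, with the infimum over all kernels. The kernel $S$ may depend on $K$, $\rho$ and $n$, but not on the labels. Clearly $R_n^*\le\Rker_n\le\Rsep_n$.

Unrestricted kernels are minimax optimal. This is a version of the classical near-optimality of truncated series estimators \citep{DLM90}, and we include a proof for completeness.

\begin{proposition}\label{prop:minimax}
Let $\delta_n=\min_{r\ge0}(\lambda_{r+1}+r/n)$. Then $\delta_n/48\le R_n^*\le\Rker_n\le18\,\delta_n$.
\end{proposition}

\section{The Statistical Cost of Separability}\label{sec:main}

We first give two tools for the upper bound. We then state the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Numerical constants are not optimized.

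\subsection{Hilbert--Schmidt Risk Bounds and Random Product Features}

The first tool controls the variance of ridge regression by the Hilbert--Schmidt norm of the kernel. Variance terms of this second-order type appear in \citep{HKZ14}. We need a version in which neither $p$ nor the trace of the kernel appears, even in the hypotheses.

\begin{lemma}\label{lem:risk}
Let $S=\sum_{l=1}^Mv_l\otimes v_l$ satisfy $S(x,x)\preceq NI$ for all $x$. Then, with $N$ samples and any target $f\in L^2$,
\[
\E\|\hat f_S-f\|^2\le9\,\|(S+I)^{-1}f\|^2+\frac4N\min\{M,\|S\|_{\HS}^2\}.
\]
\end{lemma}

The second tool shows that, in this norm, any rank one kernel is cheaply dominated by a sum of separable kernels. We split the function into $\ell$ pieces and write each piece as the mean of a random product function. On each piece, this is a real variant of the construction in \citep{VT99}. The splitting keeps $S(x,x)$ small.

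\begin{lemma}\label{lem:dominate}
Let $\ell\ge1$ be an integer and $\kappa=(2p)^{1/(2\ell)}$. For each $g\in L^2$ with $\|g\|=1$ there is $S_g\in\Sep$ such that
\[
S_g\succeq g\otimes g,\qquad\|S_g\|_{\HS}^2\le12\,\ell,\qquad\int\|S_g(x,x)\|\,d\rho(x)\le6\,\ell\kappa .
\]
It is a finite sum of kernels $v\otimes v$ with $v(x)=\la g(x),z\ra z'$ and $z,z'\in\R^p$.
\end{lemma}

\subsection{First Main Result: Upper Bound for Every Kernel}\label{sec:upper}

\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
Let $K$ be normalized and let $r,N\ge1$ be integers.
\begin{enumerate}
\item[(i)] We have $\Rsep_N\le18\,\lambda_{r+1}+9\,pr/N$.
\item[(ii)] Let $T\ge\sum_{j\le r}\sqrt{\lambda_j}$, and let $\ell\ge1$ be an integer with $(2p)^{1/\ell}\le40\,T\sqrt{N/\ell}$. Then
\[
\Rsep_N\le36\,\lambda_{r+1}+2000\,T\sqrt{\ell/N}.
\]
\end{enumerate}
\end{theorem}

Part (i) simply fits each output on its own. The main content is part (ii). Domination alone does not give it, because the bias involves $(S+I)^{-2}$, which is not monotone in $S$. Instead, we choose $S$ by solving a penalized optimal design problem over $\Sep$. As in the equivalence theorems of optimal design \citep{Kiefer74}, its optimality condition involves exactly the squared inverse. Testing that condition on the kernels $S_g$ bounds the bias uniformly over the target.

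\begin{corollary}\label{cor:upper}
For every normalized kernel $K$, every $\rho$ and every $n\ge1$,
\[
N\ \ge\ n\min\Big\{p,\ n\Big\lceil\frac{\log(2p)}{\log(2n)}\Big\rceil\Big\}\qquad\Longrightarrow\qquad\Rsep_N\le10^5\,R_n^* .
\]
\end{corollary}

\subsection{Second Main Result: Lower Bound for Every Sum of Separable Kernels}\label{sec:lower}

The leading eigenfunctions of a kernel $S\in\Sep$ need not resemble product functions. We recover the product structure through the following identity from \citep{MDK20,DKM20}.

\begin{lemma}\label{lem:dpp}
Let $S=\sum_{l=1}^Mv_l\otimes v_l$ on a finite-dimensional Euclidean space. There is a random subspace $L$, spanned by a subset of the $v_l$, whose orthogonal projection $P_L$ satisfies $\E P_L=S(S+I)^{-1}$.
\end{lemma}

Thus a ridge smoother with a kernel in $\Sep$ is an average of projections onto product subspaces. It performs badly on targets that no small product subspace approximates.

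\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
There is a universal constant $c\in(0,1]$ with the following property. Let $p,r,N\ge1$ be integers and $0<\lambda\le\min\{1,p/r\}$. There is a normalized kernel $K$, on a finite set with the uniform distribution, such that $\dim\Hc_K\le r$, $\lambda_1\le\lambda$, and
\[
\Rsep_n\ \ge\ c\,\min\Big\{\lambda,\ \frac{pr}N,\ r\sqrt{\frac\lambda N}\Big\}\qquad\text{for all }1\le n\le N .
\]
The bound also holds if $S$ is allowed to depend on the inputs $x_1,\dots,x_n$.
\end{theorem}

The three terms correspond to the zero estimator and to parts (i) and (ii) of Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:lower}
Let $A\ge1$ and $c_A=(c/A)^2$. For all integers $p,n$ and $1\le r\le\min\{p,c_An\}$, there are $\rho$ and a normalized kernel such that
\[
\Rker_n\le18\,\frac rn,\qquad\text{while}\qquad\Rsep_N\ge A\,\frac rn\quad\text{for all }N\le c_A\,n\min\{p,n\}.
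\]
\end{corollary}

Since $A$ is arbitrary, Corollaries~\ref{cor:upper} and~\ref{cor:lower} match up to constant factors whenever $p\le n^{O(1)}$. In this range, the worst-case number of samples that sums of separable kernels need in order to compete with $n$ samples is of order $\min\{pn,n^2\}$.

\begin{example}[\textbf{A quadratic gap at constant accuracy}]
Take $r=p$, $\lambda=1$ and $N=p^2$ in Theorem~\ref{thm:lower}. Then $\Rker_n\le18p/n$ for all $n$, while $\Rsep_n\ge c$ for all $n\le p^2$.
\end{example}

\begin{example}[\textbf{Polynomial eigenvalue decay}]
Fix $1<b<2$, let $p\le N$, and consider all normalized kernels with $\lambda_j\le j^{-b}$. Proposition~\ref{prop:minimax} gives the usual rate $\Rker_N=O(N^{-b/(b+1)})$. For sums of separable kernels, with constants depending only on $b$,
\[
\sup_{\rho,K}\Rsep_N\ \asymp\ \min\big\{(p/N)^{b/(b+1)},\ N^{-b/(b+2)}\big\}.
\]
For the upper bound, use Theorem~\ref{thm:upper}(i) with $r=\lceil(N/p)^{1/(b+1)}\rceil$, and part (ii) with $r=\lceil N^{1/(b+2)}\rceil$, $T=\sum_{j\le r}j^{-b/2}$ and $\ell=2$. For the lower bound, use Theorem~\ref{thm:lower} with the larger of these two values of $r$ and $\lambda=r^{-b}$. So with many outputs, separability changes the exponent of the learning rate.
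\end{example}

\begin{example}[\textbf{Comparison with effective dimension bounds}]\label{ex:effdim}
Let $\rho$ be uniform on $\{1,\dots,p\}$, let $e(x)$ be the $x$th standard basis vector, and let $K=e\otimes e$. Viewed as $p\times p$ matrices, $e$ is the identity and the elements of a product subspace $L$ have rank at most $\dim L$. Hence $\dist(e,L)^2\ge1-\dim L/p$. By Lemma~\ref{lem:dpp}, any $S\in\Sep$ with $\|(S+I)^{-1}e\|\le1/2$ has effective dimension $\tr[S(S+I)^{-1}]\ge p/2$. For $p=N$, bounds based on the effective dimension therefore do not tend to zero. Theorem~\ref{thm:upper}(ii), with $r=T=1$ and $\ell=2$, gives $\Rsep_N=O(N^{-1/2})$.
\end{example}

\section{Exact Asymptotic Cost and Border Rank}\label{sec:border}

We now fix the kernel and let the sample size grow. Let $\X$ be finite, let $\rho$ have full support, and let $r=\dim\Hc_K\ge1$. An $r$-tuple of functions in $L^2$ is a real tensor of format $|\X|\times p\times r$. Its rank is the least dimension of a product subspace containing all $r$ functions. Let $\brk(K)$ be the real \emph{border rank} of $(e_1,\dots,e_r)$, that is, the least $Q$ such that this tuple is a limit of tuples of rank at most $Q$. Any other basis of $\Hc_K$ gives the same number.

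\begin{theorem}[\textbf{Exact Asymptotics}]\label{thm:border}
For every nonzero normalized kernel $K$ on a finite set, and every $\rho$ with full support,
\[
\lim_{n\to\infty}n\,\Rker_n=\dim\Hc_K,\qquad\lim_{n\to\infty}n\,\Rsep_n=\brk(K).
\]
\end{theorem}

The asymptotic cost of separability is thus the factor $\brk(K)/\dim\Hc_K$. Splitting each $e_j$ into its $p$ coordinates shows that this factor is at most $p$. It equals $p$ in Example~\ref{ex:effdim}.

\begin{example}[\textbf{Translation-invariant kernels}]
Let $\X$ be a finite abelian group and $K(x,x')=k(x-x')$. By the matrix-valued Bochner theorem \citep{CDTU10}, $k=\sum_\chi\chi M_\chi$, where $\chi$ runs over the characters, $M_\chi\succeq0$ is Hermitian, and $M_{\bar\chi}=\overline{M_\chi}$. So $\Hc_K$ has a basis made of product functions, for real $\chi$, and of pairs ${\rm Re}(\chi u)$, ${\rm Im}(\chi u)$ with $u$ in the range of $M_\chi$. Write $\chi=\varphi+i\psi$ and $u=a+ib$. Each pair lies in the span of $\varphi a$, $\psi b$ and $(\varphi+\psi)(a+b)$. Hence the factor is at most $3/2$, whatever the value of $p$. If $k$ is even, then $u$ can be taken real and the factor is $1$.
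\end{example}

\begin{example}[\textbf{Matrix multiplication}]
Let $\X$ be a finite spanning set of $\R^{d\times d}$, consisting of matrices of operator norm at most one. Let $\Hc_K$ consist of the maps $X\mapsto WX$, normed by $\|W\|_{\HS}$, so that $p=r=d^2$. Up to an injective linear map on one factor, the tensor is that of $d\times d$ matrix multiplication. For $d=2$ the factor is therefore exactly $7/4$, by \citep{Strassen69,Landsberg06}. In general it is $d^{\,\omega-2+o(1)}$, where $\omega$ is the exponent of matrix multiplication \citep[Chapter 15]{BCS97}. On this problem, sums of separable kernels are optimal up to $d^{o(1)}$ if and only if $\omega=2$.
\end{example}

\section{Conclusion and Future Work}

We have shown that entangled kernels have a provable statistical advantage over all sums of separable kernels, and that it is limited. In the worst case, $n$ samples are worth order $\min\{pn,n^2\}$ samples when $p$ is polynomial in $n$. For a fixed kernel on a finite set, the asymptotic advantage is given by a border rank.

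Several questions remain. When $p$ is superpolynomial in $n$, our bounds differ by the factor $\log p/\log n$. The kernel in Theorem~\ref{thm:upper}(ii) is obtained by optimizing over $\Sep$, and we do not claim that it can be computed efficiently. We have also not treated correlated noise, noise that is small relative to the signal, or kernels fitted to the labels.

\appendix

\section{Proofs of Main Mathematical Results}\label{sec:proofs}

We use two elementary facts. First, let $S=\sum_lv_l\otimes v_l$ and $g=\sum_l\alpha_lv_l$. Then $g=S^{1/2}w$ with $\|w\|\le|\alpha|$. Since $\sqrt s/(1+s)\le1/2$,
\begin{equation}\label{eq:source}
\|(S+I)^{-1}f\|\le\|f-g\|+\tfrac12|\alpha|\qquad\text{for all }f\in L^2.
\end{equation}
Second, $\la\phi,(S+I)^{-1}\phi\ra=\sup_\psi\{2\la\phi,\psi\ra-\la\psi,(S+I)\psi\ra\}$. Restricting $\psi$ to the range of an orthogonal projection $\Pi$ gives
\begin{equation}\label{eq:compress}
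\la\Pi\phi,(\Pi S\Pi+I)^{-1}\Pi\phi\ra\le\la\phi,(S+I)^{-1}\phi\ra .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:risk}}]
We use exchangeability as in \citep{MR22}. Let $\Phi(x)\in\R^{M\times p}$ have rows $v_l(x)^T$, so that $S(x,x')=\Phi(x)^T\Phi(x')$. Let $x_0\sim\rho$ be an independent test point, and put
\[
\bPhi=[\Phi(x_0),\dots,\Phi(x_N)],\qquad\bT=\bPhi^T\bPhi/N,\qquad\bW=(I+\bT)^{-1}.
\]
We view $\bT$ and $\bW$ as matrices of $p\times p$ blocks, and write $\bullet$ for the indices $1,\dots,N$. Solving (\ref{eq:krr}), and then using the $(0,\bullet)$ block of $\bW(I+\bT)=I$, we get
\[
\hat f_S(x_0)=\bT_{0\bullet}(I+\bT_{\bullet\bullet})^{-1}(y_i)_{i=1}^N=-\bW_{00}^{-1}\sum_{i=1}^N\bW_{0i}\,y_i .
\]
The matrix $\bW_{00}^{-1}$ is a Schur complement in $I+\bT$, so $0\preceq\bW_{00}^{-1}\preceq I+\bT_{00}\preceq2I$. With $\mathbf f=(f(x_i))_{i=0}^N$,
\[
f(x_0)-\hat f_S(x_0)=\bW_{00}^{-1}\Big[(\bW\mathbf f)_0+\sum_{i=1}^N\bW_{0i}\,\xi_i\Big].
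\]
Let the subscripts ``diag'' and ``off'' denote the block diagonal and off-diagonal parts of a matrix. Averaging over the noise and using the exchangeability of $x_0,\dots,x_N$, we obtain
\begin{equation}\label{eq:loo}
\E\|\hat f_S-f\|^2\le\frac4{N+1}\,\E\big[\,|\bW\mathbf f|^2+\|\bW_{\rm off}\|_{\HS}^2\big].
\end{equation}

\emph{The second term.} The matrix $I-\bW$ has rank at most $M$ and norm at most one, so $\|\bW_{\rm off}\|_{\HS}^2\le M$. Also, $(I+\bT_{\rm diag})^{-1}$ is block diagonal, so
\[
\|\bW_{\rm off}\|_{\HS}\le\|\bW-(I+\bT_{\rm diag})^{-1}\|_{\HS}=\|\bW\,\bT_{\rm off}\,(I+\bT_{\rm diag})^{-1}\|_{\HS}\le\|\bT_{\rm off}\|_{\HS}.
\]
There are $N(N+1)$ off-diagonal blocks, so $\E\|\bT_{\rm off}\|_{\HS}^2=\frac{N+1}N\|S\|_{\HS}^2$.

\emph{The first term.} Let $h=(S+I)^{-1}f$, $\mathbf h=(h(x_i))_{i=0}^N$ and $w=\int\Phi h\,d\rho$. Then $f=h+\Phi^Tw$. Hence
\[
\bW\mathbf f=\mathbf h+\bW\bPhi^Tz,\qquad z=w-\frac1N\sum_{i=0}^N\Phi(x_i)h(x_i).
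\]
We have $\|\bW\bPhi^T\|^2=N\|\bT(I+\bT)^{-2}\|\le N/4$. Since $|\Phi(x)h(x)|^2\le N|h(x)|^2$,
\[
\E|z|^2=\frac{|w|^2}{N^2}+\frac{N+1}{N^2}\Big(\int|\Phi h|^2d\rho-|w|^2\Big)\le\frac{N+1}N\|h\|^2 .
\]
Minkowski's inequality now gives $\E|\bW\mathbf f|^2\le\frac94(N+1)\|h\|^2$. Substituting both bounds in (\ref{eq:loo}) proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:minimax}}]
The kernel $S=0$ has risk at most $\lambda_1$. For $r\ge1$, take $S=n\sum_{j\le r}e_j\otimes e_j$, so that $S(x,x)\preceq nI$. For $f=\sum_j\theta_je_j\in B_K$, inequality (\ref{eq:source}) with $g=\sum_{j\le r}\theta_je_j$ gives $\|(S+I)^{-1}f\|\le\sqrt{\lambda_{r+1}}+1/(2\sqrt n)$. By Lemma~\ref{lem:risk}, the risk is at most $18\lambda_{r+1}+9r/n$. This proves the upper bound.

For the lower bound, let $r$ be the number of indices $j$ with $\lambda_j\ge j/n$. Suppose that $r\ge1$. Then $\lambda_r\ge r/n$ and $\delta_n\le3r/n$. The functions $\sum_{j\le r}\tau_je_j/(2\sqrt{n\lambda_j})$, with $\tau\in\{\pm1\}^r$, lie in $B_K$. Flipping one sign changes the law of the sample by Kullback--Leibler divergence $1/2$, hence by total variation at most $1/2$. We apply Assouad's argument \citep[Chapter 2]{Tsybakov09}. For uniform $\tau$, the sign of $\la\hat f,e_j\ra$ differs from $\tau_j$ with probability at least $1/4$, and each such error adds at least $1/(4n)$ to the squared loss. So $R_n^*\ge r/(16n)\ge\delta_n/48$. If $r=0$, the same argument with the two functions $\pm e_1/2$ gives $R_n^*\ge\lambda_1/16\ge\delta_n/16$.
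\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dominate}}]
Let $u_1,\dots,u_p$ be an orthonormal eigenbasis of the matrix $\int g(x)g(x)^Td\rho$. The scalar functions $g_a=\la g,u_a\ra$ are orthogonal, so the $p^2$ functions $g_au_{a'}$ are orthogonal in $L^2$. Put $\sigma_a=(\|g_a\|^2+1/p)^{1/2}$. Then $\sum_a\sigma_a^2=2$ and $p^{-1/2}\le\sigma_a\le\sqrt2=\kappa^\ell p^{-1/2}$. We can therefore partition $\{1,\dots,p\}$ into at most $\ell$ nonempty sets $I_b$, on each of which $\max\sigma_a\le\kappa\min\sigma_a$. Put
\[
w_b=\sum_{a\in I_b}\sigma_a^2,\qquad g^{(b)}=\sum_{a\in I_b}g_au_a,\qquad\text{so that}\quad\|g^{(b)}\|^2\le w_b .
\]
With independent uniform signs $\varepsilon_a$, define the random product function
\[
v_b=\Big(\sum_{a\in I_b}\frac{\varepsilon_ag_a}{\sqrt{\sigma_a}}\Big)\Big(\sum_{a\in I_b}\varepsilon_a\sqrt{\sigma_a}\,u_a\Big)=g^{(b)}+\sum_{a<a'\text{ in }I_b}\varepsilon_a\varepsilon_{a'}\,d_{aa'},
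\]
where $d_{aa'}=\sqrt{\sigma_{a'}/\sigma_a}\,g_au_{a'}+\sqrt{\sigma_a/\sigma_{a'}}\,g_{a'}u_a$. Then
\[
U_b:=\E[v_b\otimes v_b]=g^{(b)}\otimes g^{(b)}+\sum_{a<a'\text{ in }I_b}d_{aa'}\otimes d_{aa'} .
\]
We set $S_g=2\sum_bU_b/w_b$, which has the stated form.

For any $\phi\in L^2$, the Cauchy--Schwarz inequality and $\sum_bw_b=2$ give
\[
\la\phi,g\ra^2\le2\sum_b\la\phi,g^{(b)}\ra^2/w_b\le\la\phi,S_g\phi\ra .
\]
Next, all the functions $g^{(b)}$ and $d_{aa'}$ are mutually orthogonal, and $\|d_{aa'}\|^2\le2\sigma_a\sigma_{a'}$. Hence $\|U_b\|_{\HS}^2\le w_b^2+4\sum_{a<a'}\sigma_a^2\sigma_{a'}^2\le3w_b^2$, and $\|S_g\|_{\HS}^2\le12\ell$.

Finally, $\E\la\varepsilon,\alpha\ra^2\la\varepsilon,\alpha'\ra^2\le3|\alpha|^2|\alpha'|^2$ for all vectors $\alpha,\alpha'$. So for each unit vector $u\in\R^p$,
\[
u^TU_b(x,x)u\le3\Big(\sum_{a\in I_b}\frac{g_a(x)^2}{\sigma_a}\Big)\Big(\sum_{a\in I_b}\sigma_a\la u,u_a\ra^2\Big)\le3\kappa\,|g^{(b)}(x)|^2 .
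\]
It follows that $\int\|S_g(x,x)\|\,d\rho\le6\kappa\sum_b\|g^{(b)}\|^2/w_b\le6\ell\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
(i) Let $u_1,\dots,u_p$ be the standard basis, $v_{ja}=\sqrt N\la e_j(\cdot),u_a\ra u_a$, and $S=\sum_{j\le r}\sum_av_{ja}\otimes v_{ja}\in\Sep$. Then $S(x,x)$ is $N$ times the diagonal part of $\sum_{j\le r}e_j(x)e_j(x)^T$, so $S(x,x)\preceq NI$. For $f=\sum_j\theta_je_j\in B_K$, inequality (\ref{eq:source}) with $\alpha_{ja}=\theta_j/\sqrt N$ gives $\|(S+I)^{-1}f\|\le\sqrt{\lambda_{r+1}}+\frac12\sqrt{p/N}$. Now apply Lemma~\ref{lem:risk} with $M=pr$.

(ii) Put $\eta=T\sqrt{\ell/N}$, $\tau=T\sqrt{40/\eta}$ and $\kappa=(2p)^{1/(2\ell)}$. Then $\ell\tau^2/N=40\eta$, and the hypothesis says that $\kappa\le\tau$.

\emph{Step 1: the design problem.} Choose a finite partition of $\X$ into cells of positive measure, such that the conditional expectations $\bar e_j$ of the $e_j$ satisfy $\sum_{j\le r}\|e_j-\bar e_j\|^2\le\eta$. Note that $\sum_{j\le r}\|\bar e_j\|\le T$. For a union of cells $G$, let $H_G$ be the finite-dimensional space of functions that are constant on cells and vanish off $G$. Let $\Sep_G\subset\Sep$ be the convex cone generated by the kernels $v\otimes v$, for product functions $v\in H_G$. It is closed. Consider the norm
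\[
J(S)=\frac{\|S\|_{\HS}}{\sqrt\ell}+\frac1{\ell\kappa}\int\|S(x,x)\|\,d\rho(x).
\]
By Lemma~\ref{lem:dominate}, each unit vector $g\in H_G$ has $S_g\in\Sep_G$ and $J(S_g)\le\sqrt{12}+6\le10$. For $S\in\Sep_G$ define
\[
F(G,S)=\sum_{j\le r}\la\one_G\bar e_j,(S+I)^{-1}\one_G\bar e_j\ra+\eta J(S)+\frac{\eta N}{\ell\kappa}\,\rho(G^c).
\]
There are finitely many sets $G$, and $F$ is continuous and coercive in $S$. So $F$ has a minimizer, which we denote by $(G,S)$.

\emph{Step 2: the size of the minimizer.} For the indices with $\bar e_j\ne0$, put $g_j=\bar e_j/\|\bar e_j\|$ and $t_j=\|\bar e_j\|/\sqrt{10\eta}$. Let $S_0=\sum_jt_jS_{g_j}$. Since $S_0\succeq t_j\,g_j\otimes g_j$, we have $\la\bar e_j,(S_0+I)^{-1}\bar e_j\ra\le\|\bar e_j\|^2/t_j$. Therefore
\[
F(G,S)\le F(\X,S_0)\le\sum_j\big(\|\bar e_j\|^2/t_j+10\eta t_j\big)\le2T\sqrt{10\eta}=\eta\tau .
\]
All three terms of $F$ are nonnegative, so
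\begin{equation}\label{eq:size}
\frac{\|S\|_{\HS}^2}N\le\frac{\ell\tau^2}N=40\eta,\qquad\rho(G^c)\le\frac{\ell\kappa\tau}N\le40\eta .
\end{equation}

\emph{Step 3: the diagonal.} This step is a form of outlier removal, cf.\ \citep{DV04}. Suppose that $\|S(x,x)\|>N$ on a cell $Z\subset G$. Let $\Pi$ be multiplication by $\one_{G\setminus Z}$, and replace $(G,S)$ by the admissible pair $(G\setminus Z,\Pi S\Pi)$. The first term of $F$ does not increase, by (\ref{eq:compress}), and neither does the Hilbert--Schmidt norm. The integral part of $\eta J$ decreases by more than $\eta N\rho(Z)/(\ell\kappa)$, and the last term increases by exactly this amount. This contradicts minimality. Hence $S(x,x)\preceq NI$ for all $x$.

\emph{Step 4: the bias.} Let $h_j=(S+I)^{-1}\one_G\bar e_j\in H_G$, and let $g\in H_G$ be a unit vector. For $t>0$ we have $S+tS_g\in\Sep_G$ and $J(S+tS_g)\le J(S)+10t$. Thus
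\[
0\le F(G,S+tS_g)-F(G,S)\le-t\sum_{j\le r}\la h_j,S_gh_j\ra+10\eta t+O(t^2).
\]
Letting $t\to0$ and using $S_g\succeq g\otimes g$, we get $\sum_{j\le r}\la h_j,g\ra^2\le10\eta$. Since $g$ is arbitrary, $\|\sum_{j\le r}\theta_jh_j\|\le\sqrt{10\eta}$ whenever $|\theta|\le1$.

Now let $f=\sum_j\theta_je_j\in B_K$ and $\bar f=\sum_{j\le r}\theta_j\bar e_j$. Write $f=\one_{G^c}f+\one_G(f-\bar f)+\one_G\bar f$. Since $|f(x)|\le1$ and $(S+I)^{-1}$ is a contraction,
\[
\|(S+I)^{-1}f\|\le\sqrt{\rho(G^c)}+\sqrt{\lambda_{r+1}}+\sqrt\eta+\sqrt{10\eta}.
\]
By (\ref{eq:size}), the square of the right side is at most $4(\lambda_{r+1}+51\eta)$. By Step 3 we may apply Lemma~\ref{lem:risk}. It bounds the risk by $36(\lambda_{r+1}+51\eta)+160\eta\le36\lambda_{r+1}+2000\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:upper}}]
Let $r$ attain the minimum that defines $\delta_n$. If $r=0$, use $S=0$. If $r\ge1$ and $N\ge np$, use Theorem~\ref{thm:upper}(i). Otherwise $N\ge n^2\ell$ with $\ell=\lceil\log(2p)/\log(2n)\rceil$. Then part (ii) applies with $T=r$, because $\lambda_j\le1$ and $(2p)^{1/\ell}\le2n\le40r\sqrt{N/\ell}$. In all cases $\Rsep_N\le2000\,\delta_n$, which is at most $10^5R_n^*$ by Proposition~\ref{prop:minimax}.
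\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dpp}}]
For $\mathcal I\subset\{1,\dots,M\}$, let $L_{\mathcal I}$ be the span of $(v_l)_{l\in\mathcal I}$ and let $\Gamma_{\mathcal I}$ be its Gram determinant, with $\Gamma_\emptyset=1$. Expansion in principal minors gives $\det(I+S)=\sum_{\mathcal I}\Gamma_{\mathcal I}$. Apply the same formula after adding one vector $\phi$ to the family, and subtract. This gives
\[
\det(I+S)\,\la\phi,(I+S)^{-1}\phi\ra=\det(I+S+\phi\otimes\phi)-\det(I+S)=\sum_{\mathcal I}\Gamma_{\mathcal I}\dist(\phi,L_{\mathcal I})^2 .
\]
Taking $L=L_{\mathcal I}$ with probability $\Gamma_{\mathcal I}/\det(I+S)$, we obtain $\E[I-P_L]=(I+S)^{-1}$.
\end{proof}

To prove Theorems~\ref{thm:lower} and~\ref{thm:border}, we need three more lemmas. From now on, $\X$ is finite and $\rho$ has full support.

\begin{lemma}\label{lem:tradeoff}
Let $H_0\subset L^2$ be the space of functions with values in the first $q$ coordinates, and let $\phi_1,\dots,\phi_r\in H_0$. Let $Q,\gamma>0$, and suppose that $\sum_j\dist(\phi_j,L)^2\ge\gamma$ for every product subspace $L\subset H_0$ with $\dim L<Q$. For $S\in\Sep$ put
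\[
\beta=\sum_{j\le r}\la\phi_j,(S+I)^{-1}\phi_j\ra,\qquad\nu=\tr\big[S^2(S+I)^{-2}\big].
\]
Then $Q(1-t\beta/\gamma)\le\nu+t^{-1}\sqrt{\nu\dim H_0}$ for every $t\ge1$.
\end{lemma}

\begin{proof}
Compressing $S$ to $H_0$ keeps it in $\Sep$. It does not increase $\beta$, by (\ref{eq:compress}), or $\nu$, by eigenvalue interlacing. So we may assume that $S$ acts on $H_0$. Lemma~\ref{lem:dpp}, applied to $S/t$, gives a random product subspace $L\subset H_0$ with $\E P_L=S(S+tI)^{-1}$. Then
\[
\E\sum_j\dist(\phi_j,L)^2=t\sum_j\la\phi_j,(S+tI)^{-1}\phi_j\ra\le t\beta .
\]
By Markov's inequality, $\dim L<Q$ with probability at most $t\beta/\gamma$. Hence
\[
\tr[S(S+tI)^{-1}]=\E\dim L\ge Q(1-t\beta/\gamma).
\]
For an eigenvalue $s$ of $S$, put $a=s/(s+1)$. Since $t\ge1$, we have $(a+1/t)(a+t(1-a))\ge a^2+a(1-a)+(1-a)=1$. Therefore
\[
\frac s{s+t}=\frac a{a+t(1-a)}\le a^2+\frac at .
\]
Summing over the eigenvalues and applying the Cauchy--Schwarz inequality finishes the proof.
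\end{proof}

Given inputs $x_1,\dots,x_n$, let $n_x$ be the number of them equal to $x$. Let $D$ be multiplication by $D_x=n_x/(n\rho(x))$. Write $\E_\xi$ for expectation over the noise only.

\begin{lemma}\label{lem:design}
Let $S$ be a kernel, $\tilde S=D^{1/2}SD^{1/2}$ and $\nu=\tr[\tilde S^2(\tilde S+I)^{-2}]$. If $S\in\Sep$, then $\tilde S\in\Sep$. For every target $f$,
\begin{equation}\label{eq:fixed}
\E_\xi\|D^{1/2}(\hat f_S-f)\|^2=\|(\tilde S+I)^{-1}D^{1/2}f\|^2+\nu/n .
\end{equation}
Moreover, let $\Ec$ be the average of $\E_\xi\|\hat f_S-f\|^2$ over targets $f=f_1,\dots,f_r$, and let $\phi_j=D^{1/2}f_j$. Then
\begin{equation}\label{eq:betanu}
\nu\le n\|D\|\,\Ec,\qquad\beta:=\sum_{j\le r}\la\phi_j,(\tilde S+I)^{-1}\phi_j\ra\le r\sqrt{\Ec}\,\max_j\|Df_j\| .
\end{equation}
\end{lemma}

\begin{proof}
Multiplication by a scalar function preserves product functions, which gives the first claim. Let $\bar y(x)$ be the mean label at $x$, and zero if $n_x=0$. Up to a constant, the objective in (\ref{eq:krr}) is $\|D^{1/2}(\bar y-g)\|^2+\|g\|_S^2$. Substituting $g=S^{1/2}w$ and solving gives
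\[
D^{1/2}\hat f_S=\tilde S(\tilde S+I)^{-1}D^{1/2}\bar y .
\]
Here $D^{1/2}\bar y=D^{1/2}f+\zeta/\sqrt n$, where $\zeta$ is standard Gaussian on the range of $D$. This range contains that of $\tilde S$, so (\ref{eq:fixed}) follows. The same formula gives
\[
\nu/n=\E_\xi\|D^{1/2}(\hat f_S-\E_\xi\hat f_S)\|^2\le\|D\|\,\Ec .
\]
Let $b_j=f_j-\E_\xi\hat f_S$ be the bias for the target $f_j$. Then $D^{1/2}b_j=(\tilde S+I)^{-1}\phi_j$ and $\sum_j\|b_j\|^2\le r\Ec$. Thus $\beta=\sum_j\la Df_j,b_j\ra$, and the Cauchy--Schwarz inequality gives the last bound.
\end{proof}

The next lemma uses the sign pattern counting method of \citet{AFR85}.

\begin{lemma}\label{lem:tensor}
Let $q,r\ge1$ and $m=\max\{q,r\}$. There is $Y\in\{\pm1\}^{m\times q\times r}$ such that:
\begin{enumerate}
\item[(a)] each of its $m$ slices of size $q\times r$ has operator norm at most $8\sqrt m$, and its $mq\times r$ flattening has operator norm at most $8\sqrt{mq}$;
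\item[(b)] every real tensor $Z$ of rank at most $qr/600$ satisfies $\sum_{x,a,j}(Y_{xaj}-Z_{xaj})^2\ge mqr/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose independent uniform signs. Consider a sign matrix with both sides at most $d$. Its norm is at most twice the maximum of its bilinear form over two $\frac14$-nets of the unit spheres, each of size at most $9^d$. By Hoeffding's inequality, the norm exceeds $8\sqrt d$ with probability at most $9^{2d}e^{-8d}\le e^{-3d}$. So (a) fails with probability at most $me^{-3m}+e^{-3mq}<1/2$.

For (b), put $M=mqr$ and $Q_0=\lfloor qr/600\rfloor$. If $Q_0=0$, then $Z=0$ and there is nothing to prove. Otherwise $M\ge600$, and the entries of a tensor of rank at most $Q_0$ are $M$ cubic polynomials in $k=Q_0(m+q+r)\le M/200$ variables. By \citet{Warren68}, $M\ge k$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4edM/k)^k$ sign vectors in $\{\pm1\}^M$. Here this number is at most $(2400e)^{M/200}\le e^{M/16}$.

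Suppose that some $Z$ violates (b). After a small perturbation of its factors, it has no zero entry and still violates (b). Its sign vector then differs from $Y$ in fewer than $M/4$ places. For a fixed sign vector this has probability at most $e^{-M/8}$, by Hoeffding's inequality. So (b) fails with probability at most $e^{-M/16}<1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Write $\Delta=\min\{\lambda,\,pr/N,\,r\sqrt{\lambda/N}\}$. Below, $c_1$ and $c_2$ are positive universal constants.

\emph{Step 1: parameters.} Let $q=\min\{p,\lceil\sqrt{\lambda N}\rceil\}$ and $r_0=\lceil\lambda N/q\rceil$. Then $pr_0/N\ge\lambda$. Also $r_0\sqrt{\lambda/N}\ge\lambda/2$: this is clear if $\lambda N<1$, and otherwise it follows from $q\le2\sqrt{\lambda N}$. So replacing $r$ by $\min\{r,r_0\}$ reduces $\Delta$ by a factor of at most $2$, and we assume that $r\le r_0$. Put $m=\max\{q,r\}$. We claim that
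\begin{equation}\label{eq:params}
qr/N\ge\Delta,\qquad\lambda\le q/m,\qquad m\le2\sqrt N .
\end{equation}
The first inequality follows from the definition of $q$. The other two are clear if $r\le q$. Suppose that $r>q$. Then $q=p$, since $q=\lceil\sqrt{\lambda N}\rceil$ would give $r_0\le q$. Hence $\lambda\le p/r=q/m$. Moreover $r_0\ge2$, so $r\le r_0\le2\lambda N/q\le2N/r$. This proves (\ref{eq:params}).

\emph{Step 2: the kernel.} Let $\rho$ be uniform on $\X=\{1,\dots,m\}$, let $Y$ be given by Lemma~\ref{lem:tensor}, and put $\mu=\lambda/64$. Define
\[
f_j(x)=\sqrt{\mu/q}\;(Y_{x1j},\dots,Y_{xqj},0,\dots,0)\in\R^p,\qquad K=\sum_{j\le r}f_j\otimes f_j .
\]
Then $f_j\in B_K$ and $|f_j(x)|^2=\mu$ for all $x$. By (a), $\|K(x,x)\|\le64\mu m/q\le1$ and $\lambda_1\le64\mu=\lambda$. Let $H_0$ be as in Lemma~\ref{lem:tradeoff} and put $Q=qr/600$. For a product subspace $L\subset H_0$, the tuple $(P_Lf_j)_{j\le r}$ has rank at most $\dim L$. So (b) gives
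\begin{equation}\label{eq:far}
\sum_j\dist(f_j,L)^2\ge\mu r/4\qquad\text{whenever }\dim L<Q .
\end{equation}

\emph{Step 3: the case $n<64m$.} We have $\lambda r/64=\tr K\le j\lambda+r\lambda_{j+1}$ for all $j\ge0$. So $\lambda_{j+1}\ge\lambda/128$ for $j\le r/128$, and hence $\delta_n\ge\min\{\lambda,r/n\}/128$. Since $n<128\sqrt N$ and $\lambda\le1$, Proposition~\ref{prop:minimax} gives $R_n^*\ge c_1\Delta$. This bound applies to all estimators.

\emph{Step 4: the case $64m\le n\le N$.} Since $\E\sum_x(n_x-n/m)^2\le n$, the event $\sum_x(n_x-n/m)^2\le2n$ has probability at least $1/2$. Fix inputs in this event. Then
\[
\frac1m\sum_x(D_x-1)^2\le\frac{2m}n\le\frac1{32},\qquad n\|D\|=m\max_xn_x\le n+m\sqrt{2n}\le4N .
\]
In particular $\|Df_j\|\le2\sqrt\mu$, and the set $G=\{x:D_x\ge1/2\}$ has $\rho(G^c)\le1/8$.

Let $\phi_j=D^{1/2}f_j$. Let $\Lambda$ be multiplication by $D_x^{-1/2}$ on $G$ and by zero elsewhere, so that $\|\Lambda\|^2\le2$ and $\Lambda\phi_j=\one_Gf_j$. If $L\subset H_0$ is a product subspace with $\dim L<Q$, then so is $\Lambda L$, and the elements of $\Lambda L$ vanish off $G$. By (\ref{eq:far}),
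\[
2\sum_j\dist(\phi_j,L)^2\ge\sum_j\dist(\one_Gf_j,\Lambda L)^2=\sum_j\big[\dist(f_j,\Lambda L)^2-\mu\rho(G^c)\big]\ge\frac{\mu r}8 .
\]
So the hypothesis of Lemma~\ref{lem:tradeoff} holds with $\gamma=\mu r/16$.

Take any $S\in\Sep$, possibly depending on the inputs, and let $\tilde S$, $\Ec$, $\beta$, $\nu$ be as in Lemma~\ref{lem:design}. By (\ref{eq:betanu}), $\nu\le4N\Ec$ and $\beta/\gamma\le32\sqrt{\Ec/\mu}$. Lemma~\ref{lem:tradeoff} rules out $\Ec=0$, so we may put $t=\frac1{64}\sqrt{\mu/\Ec}$. If $t<1$, then $\Ec>\mu/4096$. If $t\ge1$, then Lemma~\ref{lem:tradeoff} applied to $\tilde S$ gives
\[
\frac{qr}{1200}\le4N\Ec+128\,\Ec\sqrt{mqN/\mu}.
\]
In both cases,
\[
\Ec\ge c_2\min\Big\{\lambda,\ \frac{qr}N,\ r\sqrt{\frac{\lambda q}{mN}}\Big\}.
\]
The first two terms are at least $\Delta$. The third equals $r\sqrt{\lambda/N}$ if $m=q$, and is the geometric mean of the first two if $m=r$. Hence $\Ec\ge c_2\Delta$ on an event of probability at least $1/2$. The worst-case risk over $B_K$ is at least $\E\,\Ec\ge c_2\Delta/2$.
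\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:lower}}]
Apply Theorem~\ref{thm:lower} with $\lambda=1$ and sample size $\lfloor c_An\min\{p,n\}\rfloor\ge1$. Each of the three terms in the minimum is at least $r/(n\sqrt{c_A})=Ar/(cn)$. The bound on $\Rker_n$ follows from Proposition~\ref{prop:minimax}, since $\lambda_{r+1}=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:border}}]
Put $Q=\brk(K)$ and fix $0<\epsilon<1/2$. Let $\Omega_n$ be the event $\|D-I\|\le\epsilon$. By Hoeffding's inequality, the probability of its complement is exponentially small in $n$. Implied constants below may depend on $K$, $\rho$ and $\epsilon$, but not on $S$ or $n$.

\emph{Lower bound.} By the definition of border rank, there is $\gamma_0>0$ such that $\sum_j\dist(e_j,L)^2\ge\gamma_0$ for all product subspaces with $\dim L<Q$. On $\Omega_n$, the map $D^{-1/2}$ preserves product subspaces and has norm at most $\sqrt2$. So the functions $\phi_j=D^{1/2}e_j$ satisfy the hypothesis of Lemma~\ref{lem:tradeoff} with $q=p$ and $\gamma=\gamma_0/2$.

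Let $S\in\Sep$ and apply Lemma~\ref{lem:design} with $f_j=e_j$. Suppose that $\Omega_n$ holds and $n\Ec\le Q$. Then $\beta=O(n^{-1/2})$ and $\nu\le(1+\epsilon)n\Ec=O(1)$. Lemma~\ref{lem:tradeoff} with $t=n^{1/4}$ gives $Q\le(1+\epsilon)n\Ec+O(n^{-1/4})$. This inequality is trivial if $n\Ec>Q$, so it holds on all of $\Omega_n$. Taking expectations, $\liminf_nn\Rsep_n\ge Q/(1+\epsilon)$.

\emph{Upper bound.} For $s\ge1$, let $\Theta(s)$ be the infimum of $\sum_l\|v_l\|^2+\sum_{j,l}\alpha_{jl}^2$ over product functions $v_1,\dots,v_Q$ and real numbers $\alpha_{jl}$ with
\[
\sum_j\Big\|e_j-\sum_l\alpha_{jl}v_l\Big\|^2\le s^{-2}.
\]
The function $\Theta$ is finite by the definition of $Q$, and semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function on a half-line grows at most polynomially \citep[Proposition 2.6.1]{BCR98}. So $\Theta(n)<n^k$ for some $k$ and all large $n$. Choose $v_l$ and $\alpha_{jl}$ accordingly, and let $S=n^{k+2}\sum_lv_l\otimes v_l\in\Sep$.

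Let $f=\sum_j\theta_je_j\in B_K$. On $\Omega_n$, apply (\ref{eq:source}) to $\tilde S$, with $g=\sum_{j,l}\theta_j\alpha_{jl}D^{1/2}v_l$. This gives $\|(\tilde S+I)^{-1}D^{1/2}f\|\le2/n$. Since $\tilde S$ has rank at most $Q$, equation (\ref{eq:fixed}) yields
\[
(1-\epsilon)\,\E_\xi\|\hat f_S-f\|^2\le Q/n+4/n^2\qquad\text{on }\Omega_n .
\]
For arbitrary inputs, comparison with $g=0$ in (\ref{eq:krr}) gives $\|\hat f_S\|_S^2\le\frac1n\sum_i|y_i|^2$. Hence $\E_\xi\|\hat f_S\|^2\le(1+p)\|S\|\le(1+p)n^{2k+2}$, and the complement of $\Omega_n$ contributes $o(1/n)$ to the risk. Thus $\limsup_nn\Rsep_n\le Q/(1-\epsilon)$. Letting $\epsilon\to0$ proves the second limit.

The first limit follows from the same argument, with arbitrary functions and subspaces in place of product ones, and with $Q=r$. The proof of Lemma~\ref{lem:tradeoff} is unchanged, one may take $\gamma_0=\lambda_r$, and in the upper bound one takes $v_l=e_l$.
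\end{proof}

\end{document}
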